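# Pair correlations determine the memory of generalized Glauber dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized Glauber dynamics (GGD) adds memory and hidden colored noise to a maximum entropy model without changing its steady state. Whether its memory kernels can be recovered from data, in particular those between individuals, has remained open. We answer this question for categorical variables with all transitions allowed, including binary spins, and for four states on a ring. First, for any Hölder continuous kernel, the steady-state one- and two-point statistics of states and transitions up to a given lag determine the model up to that lag. Second, consider $N$ variables on an unknown graph of bounded degree, with bounded parameters and kernels that decay with derivative $O(t^{-1-\kappa})$. A polynomial-time algorithm recovers the couplings, the rates and all kernels on a fixed range of lags from a single steady-state trajectory. It needs no parametric form for the kernels, no reversibility and no bound on the mixing time. At fixed accuracy the duration required is of order $\log N$ for $\kappa>1$ and $(\log N)^{1/\kappa}$ for $0<\kappa<1$. Binary examples show that both orders are optimal.

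## I. Introduction

Pairwise maximum entropy models are a standard description of collective behavior in biology [1]. Two facts make them dependable tools of inference. Their interactions are uniquely determined by pair correlations, a statement known for fluids as Henderson's theorem [2]. Sparse interactions can moreover be learned from a number of samples logarithmic in the size of the system [3].

Chen et al. [4] introduced generalized Glauber dynamics to give these models realistic time scales. Transition rates depend on past transitions through a memory kernel, and on an unobserved Gaussian noise whose covariance is the same kernel. With exponential self-memory, the model reproduced the waiting times of mice in the Eco-HAB habitat. The general inverse problem was left unsolved. Expectation-maximization became unreliable beyond two states, and the memory between individuals could not be inferred. This leaves open whether the data contain that information at all. When one animal tends to move after another, the cause could be a static coupling, memory, shared noise, or a chain of intermediaries.

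Existing guarantees do not cover this situation. Ising models can be learned from Markovian Glauber dynamics in time $O(\log N)$ [5], even if only flips are observed [6], and mixing-free results exist for Gaussian models [7]. Identifiability results for nonlinear Hawkes processes [8] allow memory. In these settings the rates are explicit functions of the observed past, which fails in the presence of hidden common input [9]. Kernels of generalized Langevin equations can be reconstructed from correlation functions [10, 11], but there the noise enters the equation of motion additively. Local Gaussian noise in quantum simulators can be learned with $O(\log N)$ samples, using repeated state preparation and control gates [12].

Here we prove dynamical counterparts of both facts for GGD. Time-delayed pair correlations determine the kernel, and on sparse graphs one passively observed trajectory suffices to learn it efficiently, with a duration that is optimal in $N$. To our knowledge, these are the first identifiability and learning guarantees for this model.

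## II. Results

### A. The model

Consider $N$ variables $\sigma_i\in\{1,\dots,q\}$ with steady state

$$P_{\rm s}(\sigma)\propto e^{-E(\sigma)},\qquad E(\sigma)=-\sum_i h_i(\sigma_i)-\sum_{i<j}J_{ij}(\sigma_i,\sigma_j).\tag{1}$$

We fix the gauge so that $h$ and $J$ vanish when an argument equals state 1. Throughout, either all transitions between states are allowed, or $q=4$ and the states form a ring, as in the Eco-HAB.

Encode $\sigma$ by its indicator vector in $\mathbb R^{Nq}$. An allowed transition of site $i$ from $\alpha$ to $\beta$, called a *move*, adds the vector $v=\mathbf e_{i\beta}-\mathbf e_{i\alpha}$. Its reverse is $-v$. The energy it releases, $b_v(\sigma)=E(\sigma)-E(\sigma+v)$, is a function of the other sites only.

Let $\xi$ be a centered stationary Gaussian process in $\mathbb R^{Nq}$ with Hölder continuous covariance $\Gamma(t)=\langle\xi(t)\xi(0)^\intercal\rangle$. Put

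$$\gamma_{vw}(t)=w^\intercal\Gamma(t)v,\qquad a_v=\gamma_{vv}(0),\qquad g(x)=\frac1{1+e^{-x}}.$$

If moves $v_m$ have occurred at times $t_m\in(0,t)$, then $v$ occurs at time $t$ with rate

$$W_v=\mu_v\mathbf 1_{\sigma_i=\alpha}\,g(x_v),\qquad x_v=b_v(\sigma)-\frac{a_v}2-\sum_m\gamma_{v_mv}(t-t_m)+v\cdot\xi(t),\tag{2}$$

where $\mu_v=\mu_{-v}>0$. The quantity $x_v$ is the effective field of [4] projected on $v$. Only the functions $\gamma_{vw}$ enter the dynamics, so they are what we mean by the kernel. Moves at the same site give self-memory, and moves at different sites give cross-memory.

The initial configuration is drawn from $P_{\rm s}$, independently of $\xi$. The process is then stationary (SI Section 1). Only $\sigma(t)$ is observed.

Every kernel satisfies $\gamma_{vw}(-t)=\gamma_{wv}(t)$. Unlike [4], we do not require $\gamma_{vw}(t)=\gamma_{wv}(t)$, so one individual may follow another without being followed. As with colored-noise thermostats [13], preserving the steady state does not require reversibility.

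### B. Pair correlations determine the kernel

Let $F_v$ be the mean number of moves $v$ per unit time. Let $K_{vw}(t)\,ds\,dt$ be the mean number of pairs formed by a move $v$ at time $s$ and a move $w$ at time $s+t$. For mice, these are lead-and-follow counts resolved by box. Define $K^0_{vw}(t)$ in the same way, counting only pairs with no other move in between. For a single variable, $K^0_{vw}/F_v$ is the waiting time density, resolved by entry and exit.

**Theorem 1.** *Fix $\tau>0$. Among the models of Section II A, the one- and two-site marginals of $P_{\rm s}$, the rates $F_v$ and the functions $K_{vw}$ on $(0,\tau]$ determine $h$, $J$, every $\mu_v$, and every $\gamma_{vw}$ on $[-\tau,\tau]$. They therefore determine the law of trajectories of length $\tau$. The same conclusion holds:*

*(a) with $K^0$ in place of $K$;*

*(b) for binary spins $\sigma_i=\pm1$, when the only data are $\langle\sigma_i\rangle$ and $C_{ij}(t)=\langle\sigma_i(0)\sigma_j(t)\rangle$ for $0\le t\le\tau$.*

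No sparsity or weak coupling is assumed. Part (a) shows that, for one individual, waiting times identify the kernel without any parametric assumption.

The proof rests on two observations. First, immediate returns reveal the activity, whatever the noise:

$$\mu_vF_v=K_{v,-v}(0^+)+K_{-v,v}(0^+).\tag{3}$$

Second, $\gamma_{vw}(t)$ affects $K_{vw}(t)$ directly in two opposite ways. Shared noise makes the two moves occur together, while the memory of the first inhibits the second. The fluctuation-dissipation relation forces the second effect to be strictly larger. Every indirect effect is an integral over shorter lags, so the inverse problem has the structure of a Volterra equation of the second kind.

The time reverse of a GGD is the GGD with $\gamma_{vw}$ and $\gamma_{wv}$ exchanged (SI Section 1). Theorem 1 thus also shows that the observed process is reversible exactly when the kernel is symmetric.

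### C. Inference from a single trajectory

Call two distinct sites *neighbors* if $J_{ij}\ne0$, or if $\gamma_{vw}\not\equiv0$ for some moves at these sites. The resulting graph is unknown. Fix $d$, $B\ge1$ and $\kappa>0$ with $\kappa\neq1$, and assume:

- **(A1)** Every site has at most $d$ neighbors.
- **(A2)** All entries of $h$ and $J$ lie in $[-B,B]$, and $1/B\le\mu_v\le B$.
- **(A3)** Each $\gamma_{vw}$ is Lipschitz, tends to zero at infinity, and satisfies $|\gamma_{vw}'(t)|\le B(1+t)^{-1-\kappa}$ for almost every $t>0$.

Assumption (A3) covers sums of exponentials, damped oscillations and power laws. Set $\rho=\min(\kappa,1)$.

**Theorem 2.** *Fix $q,d,B,\kappa,\tau$. There are a constant $C$ and a randomized algorithm, depending only on these numbers, with the following property. Let $\varepsilon,\delta\in(0,1/2)$, and let one steady-state trajectory of a GGD satisfying (A1)–(A3) be observed for a duration*

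$$C\left[\varepsilon^{-6}\log\frac N{\varepsilon\delta}\right]^{1/\rho}.\tag{4}$$

*With probability at least $1-\delta$, the algorithm estimates to within $\varepsilon$ every entry of $h$ and $J$, every $\mu_v$, and every $\gamma_{vw}(t)$ with $|t|\le\tau$, and it reports no interaction between non-neighbors. Its expected number of arithmetic operations is polynomial in $N$ and in the duration, with exponents independent of $d$.*

Since $B$ is arbitrary, the theorem covers ordered and glassy phases, where the trajectory may stay in one metastable state. Empirical correlations can then be far from their steady-state values. We show that the hidden field nevertheless equilibrates locally. Averaged over time, it looks like fresh Gaussian noise independent of the current configuration. Short simulations started from observed configurations can therefore be compared with the data, and the algorithm never has to sample $P_{\rm s}$ or reconstruct the noise.

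### D. The cost of long memory

**Theorem 3.** *Let $q=2$ and $\varepsilon\le1/3$. Suppose that a procedure observes a steady-state trajectory of duration $T\ge1$ and, for every GGD satisfying (A1)–(A3), estimates all fields $h_i$ to within $\varepsilon$ with probability at least $1/2$. Then*

$$T^{\rho}\ge c\,\varepsilon^{-2}\log(N/3),$$

*where $c>0$ depends only on $\kappa$.*

For $\kappa>1$, hidden memory thus costs nothing in the dependence on $N$. For $\kappa<1$, slow fluctuations of the noise can imitate a static field, and $(\log N)^{1/\kappa}$ is unavoidable.

## III. Discussion

These results give GGD the same relation to time-delayed pair correlations that maximum entropy models have to equal-time correlations. Each unknown function $\gamma_{vw}$ has a measurable counterpart $K_{vw}$. Once the pair statistics are matched, all higher-order statistics within the window are predictions that can test the model. In particular, the difficulty with cross-memory reported in [4] does not come from a lack of identifiability.

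The results have limitations. They assume that the data come from a GGD, and they do not say which correlation functions a GGD can produce. Our constant in Eq. (4) is large, and doubly exponential in $\tau$. We do not claim that the power of $\varepsilon$ is optimal, and we have not tested the algorithm numerically. Finally, the Markovian result of [6] allows any initial configuration, whereas we start in the steady state. Since $P_{\rm s}(\sigma)\ge e^{-CN}$, conditioning extends Theorem 2 to any initial configuration, at the price of adding $N$ to the logarithm in Eq. (4).

## IV. Materials and Methods

Below, $c$ and $C$ denote positive constants that depend only on $q,d,B,\kappa,\tau$ and may change from line to line. The constants $C_0,C_1,C_2$ are fixed in SI Section 5. With sufficiently large constants, set

$$\Delta=\varepsilon/C,\qquad p=C\log\frac{N}{\Delta\delta},\qquad T=(\Delta^{-6}p)^{1/\rho}.$$

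We use the trajectory on $[0,T+\tau+2]$. We also set $B_1=\max\{B/\kappa,\,2B(1+dq)\}$.

### Measured statistics

Let $\nu$ be the time-averaged distribution of $\sigma(t)$ on $[0,T]$. Let $\hat F_v$ be the number of moves $v$ in this interval divided by $T$. For $1\le k\le\lceil\tau/\Delta\rceil$, put

$$\hat K_{vw,k}=\frac1T\int_0^TY_s\,ds,\qquad Y_s=\Delta^{-2}\,\mathbf 1\{v\text{ occurs in }(s,s+\Delta],\ w\text{ occurs in }(s+k\Delta,s+(k+1)\Delta]\}.$$

### Learning the static model

For a move $v$ of site $i$ from $\alpha$ to $\beta$, write $b_v=\theta_v\cdot\phi$. The vector $\phi(\sigma)$ consists of the constant 1 and the indicators $\mathbf 1_{\sigma_j=\alpha'}$ for $j\ne i$ and $\alpha'\neq1$. Then $\|\theta_v\|_1\le B_1$. Following the regression approach of [3], minimize

$$\nu\!\left[\mathbf 1_{\sigma_i=\alpha}\log(1+e^{\theta\cdot\phi})+\mathbf 1_{\sigma_i=\beta}\log(1+e^{-\theta\cdot\phi})\right]+4C_0\Delta\|\theta'\|_1\tag{5}$$

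over $\|\theta\|_1\le B_1$, to accuracy $\Delta^2$. Here $\theta'$ omits the constant coordinate. Set to zero the entries of magnitude at most $C_1\Delta$, and call the result $\hat\theta_v$, with $\hat b_v=\hat\theta_v\cdot\phi$. Summing the $\hat\theta_v$ along paths of moves from state 1 estimates $h$ and $J$.

### Learning activities and noise amplitudes

Let $\hat\mu_v$ be the projection of $(\hat K_{v,-v,1}+\hat K_{-v,v,1})/\hat F_v$ on $[1/B,B]$. For a standard Gaussian $\zeta$, define

$$G(b,a)=\mathbb E\,g(b-a/2+\sqrt a\,\zeta).$$

Choose $\hat a_v\in[0,B_1]$ to minimize $|\hat\mu_v\,\nu[\mathbf 1_{\sigma_i=\alpha}G(\hat b_v,a)]-\hat F_v|$, to accuracy $\Delta$.

### Simulating a list of attempts

The dynamics can be generated by attempting each move at the times of a Poisson process of rate $B$, and accepting with probability $W_v/B$.

More generally, take a finite list of attempts $(v_m,t_m)$, an initial configuration, and symmetric matrices $M$ and $\Sigma\succeq0$. Draw $\zeta\sim\mathcal N(0,\Sigma)$ and process the attempts in time order. If its move is possible, accept attempt $m$ with probability $\mu_{v_m}g(x_m)/B$, where

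$$x_m=b_{v_m}(\sigma)-\tfrac12M_{mm}-\sum_{l:\,t_l<t_m}M_{lm}s_l+\zeta_m.\tag{6}$$

Here $\sigma$ is the current configuration and $s_l\in\{0,1\}$ records acceptance. The true model has $M_{lm}=\Sigma_{lm}=\gamma_{v_lv_m}(t_m-t_l)$.

Two attempts $(v,t_1)$ and $(w,t_2)$, with $t_1<t_2$, will be *marked*. We write $\Psi$ for the probability that both are accepted. A primed sum $\sum'$ omits the terms with $l=m$ or $\{l,m\}=\{1,2\}$.

Given a graph, the *cone* of the marked attempts is the following list. Activate their sites and the neighbors of these sites. Run through the Poisson attempts backward from $t_2$ to 0. Keep each attempt at an active site, and activate that site's neighbors. The cone consists of the kept and the marked attempts. If $b$ and the unmarked entries of $M$ couple only equal or neighboring sites, attempts outside the cone do not affect $\Psi$.

### Learning the kernel

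Call $(v,w)$ *compatible* if some configuration allows $v$ and then immediately $w$. Every $\gamma_{vw}$ is a signed sum of at most three kernels of compatible pairs. Indeed, moves at different sites are compatible, and moves at one site that share a state are compatible after reorientation. In the remaining case, $v$ and $w$ are opposite sides of a square of allowed transitions, and $w$ is a signed sum of the other three sides.

We advance in lag, as in iterative reconstruction for Langevin equations [10], and start simulations from the data, as in contrastive divergence [14]. Stage $k$ treats the lags in $((k-1)\Delta,k\Delta]$. Define error bars

$$r_0=C\Delta,\qquad r_k=C_2\Delta\Big(1+\sum_{1\le l<k}r_l\Big).\tag{7}$$

At the start of stage $k$, let $r(t)=r_l$ on each treated bin $l$. On all later lags, put $\hat\gamma=0$ and $r(t)=B_1$. The *estimated graph* joins the sites linked by a nonzero entry of $\hat\theta$ or $\hat\gamma$. For each compatible pair $(v,w)$, define a random function $Q(x)$ as follows.

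1. Draw $\sigma$ from $\nu$, $t_1$ uniformly in $(0,\Delta]$, and $t_2$ uniformly in $(k\Delta,(k+1)\Delta]$. Draw the cone in the estimated graph.
2. Let $M(x)$ have diagonal entries $\hat a_{v_m}$, and entries $\hat\gamma_{v_lv_m}(t_m-t_l)$ for $t_l<t_m$, except that $M_{12}=x$. Obtain $\Sigma(x)$ by adding $r_0+\sum'_l r(|t_l-t_m|)$ to the $m$-th diagonal entry of $M(x)$.
3. Let $x_I$ be the point nearest to $x$ in the interval $I=\{y:\Sigma(y)\succeq0\}$. Using $\hat\mu$ and $\hat b$, put
$$Q(x)=B^2\big[\Psi(M(x_I),\Sigma(x_I))-(x-x_I)\big].$$

Estimate $\mathbb EQ(x)$ on a grid of mesh $\Delta$ in $[-B_1,B_1]$. Use $Cp/\Delta^2$ independent draws per point, each with $\Psi$ replaced by the outcome of one simulation. Select the grid point whose estimate is closest to $\hat K_{vw,k}$.

Extend these values to the other pairs by signed sums, and set to zero those of magnitude at most $r_k/3$. The result defines $\hat\gamma_{vw}$ on bin $k$. The first bin also supplies the value at lag zero. The algorithm aborts if $I$ is empty or if an estimated degree exceeds $d$.

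## References

1. E. Schneidman, M. J. Berry, R. Segev, W. Bialek, *Nature* **440**, 1007 (2006).
2. R. L. Henderson, *Phys. Lett. A* **49**, 197 (1974).
3. P. Ravikumar, M. J. Wainwright, J. D. Lafferty, *Ann. Statist.* **38**, 1287 (2010).
4. X. Chen, M. Winiarski, A. Puścian, E. Knapska, A. M. Walczak, T. Mora, Generalized Glauber dynamics for inference in biology, arXiv:2208.03483.
5. G. Bresler, D. Gamarnik, D. Shah, *IEEE Trans. Inf. Theory* **64**, 4072 (2018).
6. J. Gaitonde, A. Moitra, E. Mossel, arXiv:2507.15173.
7. E. Shen, T. Wu, M. Majid, A. Moitra, arXiv:2606.31230.
8. D. Sulem, V. Rivoirard, J. Rousseau, arXiv:2103.17164.
9. J. E. Kulkarni, L. Paninski, *Network* **18**, 375 (2007).
10. G. Jung, M. Hanke, F. Schmid, arXiv:1709.07805.
11. Q. Lang, J. Lu, arXiv:2402.11705.
12. J. A. Montañà-López, A. Elben, J. Choi, R. Trivedi, arXiv:2511.16772.
13. M. Ceriotti, G. Bussi, M. Parrinello, *J. Chem. Theory Comput.* **6**, 1170 (2010).
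14. G. E. Hinton, *Neural Comput.* **14**, 1771 (2002).
15. V. I. Bogachev, *Gaussian Measures* (AMS, 1998).
16. L. Wu, *Ann. Inst. H. Poincaré Probab. Statist.* **36**, 435 (2000).
17. R. Price, *IRE Trans. Inf. Theory* **4**, 69 (1958).
18. G. Last, M. Penrose, *Lectures on the Poisson Process* (Cambridge, 2017).
19. C. Kipnis, S. R. S. Varadhan, *Commun. Math. Phys.* **104**, 1 (1986).
20. A. Jayakumar, A. Y. Lokhov, S. Misra, M. Vuffray, arXiv:2410.13800.
21. A. B. Tsybakov, *Introduction to Nonparametric Estimation* (Springer, 2009).

---

# Supplementary information

## 1. Steady state and currents

Define a continuous path $\eta_t$ by

$$\eta_t(s)=\xi(t+s)-\sum_{t_m\le t}\Gamma(t+s-t_m)v_m,\qquad s\in\mathbb R,\tag{S1}$$

where the sum is over the moves performed. Then $Z_t=(\sigma(t),\eta_t)$ is a Markov process. Between moves it follows the shift $U_s(\sigma,\eta)=(\sigma,\eta(s+\cdot))$. From $z=(\sigma,\eta)$ it jumps to

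$$R_vz=(\sigma+v,\ \eta-\Gamma(\cdot)v)$$

at the rate $W_v(z)$ of Eq. (2), with $x_v(z)=b_v(\sigma)-a_v/2+v\cdot\eta(0)$. The law $\pi$ of $Z_0$ is the product of $P_{\rm s}$ and the law of $\xi$.

**Lemma 1.** *We have $x_{-v}(R_vz)=-x_v(z)$. For every nonnegative measurable $f$,*

$$\int W_v\,(f\circ R_v)\,d\pi=\int W_{-v}\,f\,d\pi.\tag{S2}$$

*Proof.* The first identity follows from $b_{-v}=-b_v$ and $v^\intercal\Gamma(0)v=a_v$. Since $g(x)=e^xg(-x)$, it gives

$$P_{\rm s}(\sigma)W_v(z)=P_{\rm s}(\sigma+v)\,e^{v\cdot\eta(0)-a_v/2}\,W_{-v}(R_vz).$$

The Cameron–Martin formula [15] states that $\mathbb E[e^{v\cdot\xi(0)-a_v/2}H(\xi-\Gamma(\cdot)v)]=\mathbb EH(\xi)$ for nonnegative measurable $H$. Apply it and sum over $\sigma$. ∎

On $L^2(\pi)$, the shifts form a unitary group with a skew-adjoint generator $\mathcal A$. By Lemma 1, the operator $\mathcal Sf=\sum_vW_v(f\circ R_v-f)$ is bounded and self-adjoint. Expanding in the number of attempts identifies the semigroup of $Z$ with $e^{t(\mathcal A+\mathcal S)}$.

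The adjoint semigroup $e^{t(-\mathcal A+\mathcal S)}$ fixes constants, so $\pi$ is stationary. This adjoint describes the time-reversed process. The reflection $\eta(s)\mapsto\eta(-s)$ turns it into the GGD with kernel $\Gamma(-t)=\Gamma(t)^\intercal$.

The next bound uses the Feynman–Kac method of [16].

**Lemma 2.** *Assume $\mu_v\le B$. Let $j_v(z)$ satisfy $|j_v|\le1$ and $j_{-v}(R_vz)=-j_v(z)$, and vanish for all but $n$ moves. Let $\mathcal J$ be the sum of $j_v(Z_{t-})$ over the moves performed in $[0,T]$. Then $\|\mathcal J\|_p\le C\sqrt{npT}$ for $2\le p\le T$.*

*Proof.* Put $\mathcal S_\lambda f=\sum_vW_v(e^{\lambda j_v}f\circ R_v-f)$. Symmetrizing with Eq. (S2) gives

$$\langle f,\mathcal S_\lambda f\rangle=\sum_v\int W_v\Big[\cosh(\lambda j_v)\,f\cdot(f\circ R_v)-\frac{f^2+(f\circ R_v)^2}2\Big]d\pi\le nB(\cosh\lambda-1)\|f\|_2^2.$$

Since $\mathcal A$ is skew-adjoint, for $|\lambda|\le1$ we obtain

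$$\mathbb Ee^{\lambda\mathcal J}=\langle1,e^{T(\mathcal A+\mathcal S_\lambda)}1\rangle\le e^{nBT\lambda^2}.$$

Hence $\|\mathcal J\|_p\le C(\sqrt{npT}+p)$, which proves the claim because $p\le T$. ∎

## 2. Dependence on the kernel

Consider a list of attempts governed by Eq. (6). Let $\mathcal E$ be any event on the outcomes that implies $s_1=s_2=1$. Write $\psi(\zeta)$ for its probability given the noise, and $\Psi=\mathbb E\psi(\zeta)$.

**Lemma 3.**

*(i) The function $\psi$ is 1-Lipschitz in each $\zeta_m$.*

*(ii) A change of parameters changes $\Psi$ by at most*

$$2\sum_m\big(|\delta\mu_{v_m}|+\|\delta b_{v_m}\|_\infty\big)+2\sum_{l,m}\big(|\delta M_{lm}|+|\delta\Sigma_{lm}|\big).$$

*(iii) Let $D$ be symmetric with zero diagonal. Along any segment $(M+\lambda D,\Sigma+\lambda D)$ on which the covariance is positive semidefinite,*

$$\left|\frac{d\Psi}{d\lambda}+D_{12}\,\mathbb E[\mathbf 1_{\mathcal E}\,g(x_1)g(-x_2)]\right|\le2{\sum_{l,m}}'|D_{lm}|.$$

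*Proof.* We have $\psi=\sum_{s\in\mathcal E}\prod_mp_m$, where $p_m$ is the probability of the outcome $s_m$ given the earlier outcomes. The variable $\zeta_m$ enters only $p_m$.

Summed over the two values of $s_m$, the factor $p_m$ gives 1. The absolute values of its first or second derivative in $x_m$ sum to at most $1/2$, and those of its derivative in $\mu_{v_m}$ sum to at most 2. Now sum over the outcomes from the latest attempt to the earliest. This shows that $|\partial_m\psi|$ and $|\partial_l\partial_m\psi|$ are at most $1/2$, and it bounds the effect of changing $\mu$, $b$ or $M$.

For the covariance we use the Gaussian interpolation formula [17]. If $\zeta\sim\mathcal N(0,\Sigma+\lambda D)$ with $D$ symmetric, then

$$\frac d{d\lambda}\mathbb E\psi(\zeta)=\frac12\sum_{l,m}D_{lm}\,\mathbb E\,\partial_l\partial_m\psi(\zeta).$$

This proves (i) and (ii), and bounds the contribution of the unmarked entries in (iii).

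It remains to compute the contribution of the marked entry. On $\mathcal E$, the marked factors are proportional to $g(x_1)$ and $g(x_2)$, and $(\log g)'(x)=g(-x)$. Varying $\Sigma_{12}=\Sigma_{21}$ therefore contributes $\mathbb E[\mathbf 1_{\mathcal E}g(-x_1)g(-x_2)]$. The entry $M_{12}$ appears only in $x_2$, and contributes $-\mathbb E[\mathbf 1_{\mathcal E}g(-x_2)]$. Since $g(-x_1)-1=-g(x_1)$, their sum is as stated. ∎

We also need bounds on cones, for graphs of degree at most $d$ and $t_2\le\tau+2$. When the backward exploration has $n$ attempts, at most $(d+1)n$ sites are active. New attempts are then kept at rate at most $\Lambda n$, with $\Lambda=Bq^2(d+1)$.

By thinning, the times of the kept attempts form a subset of the birth times of a Yule process with rate $\Lambda$ per individual, started from two individuals. On a bounded interval this process has finite moments of all orders, and its birth times have bounded one- and two-point densities. Thus, for the final size $n$ and any function $r\ge0$,

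$$\mathbb En^2\le C,\qquad\Pr(n=2)\ge e^{-2\Lambda t_2},\qquad\mathbb E{\sum_{l,m}}'r(|t_l-t_m|)\le C\int_0^{t_2}r(t)\,dt.\tag{S3}$$

## 3. Proof of Theorem 1

Take two models with the same data. In this section, constants may depend on both models, and $B\ge1$ bounds all their activities.

*Static parameters.* The sum of the two relative entropies between the steady states equals the difference of their expectations of $\delta E$, up to sign. It vanishes because the marginals agree. The steady states are therefore equal, and the gauge fixes $h$ and $J$.

*Representation of $K$.* The Mecke formula [18] states that the expected sum of a function over pairs of distinct Poisson points equals the integral, against the intensity, of its expectation with the two points inserted. Together with stationarity, it gives

$$K_{vw}(t)=B^2\,\mathbb E\Psi.$$

Here $\sigma\sim P_{\rm s}$, and the list consists of the marked attempts $(v,0)$ and $(w,t)$ and all Poisson attempts in $(0,t)$. By Lemma 3(ii), $K_{vw}$ is continuous for $t>0$ and has a limit at $0^+$.

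*Activities and amplitudes.* As $t\downarrow0$, unmarked attempts disappear. Lemma 1 gives

$$K_{v,-v}(0^+)=\int W_v(\mu_v-W_v)\,d\pi,\qquad K_{-v,v}(0^+)=\int W_{-v}\,(W_v\circ R_{-v})\,d\pi=\int W_v^2\,d\pi.\tag{S4}$$

Adding these proves Eq. (3), which determines $\mu_v$. Next, $F_v=\mu_v\langle\mathbf 1_{\sigma_i=\alpha}G(b_v,a_v)\rangle$, and

$$\partial_aG=\tfrac12\mathbb E[g''-g']=-\mathbb E[gg']<0.\tag{S5}$$

So $a_v$ is determined too.

*The kernel.* Interpolate linearly between the two kernels. Every intermediate kernel is a covariance, and the diagonal entries $a_v$ stay fixed. Let $D(t)=\max_{v,w}|\delta\gamma_{vw}(t)|$. The unmarked attempts have constant intensity, so averaging Lemma 3(iii) gives

$$|\delta K_{vw}(t)+A_{vw}(t)\,\delta\gamma_{vw}(t)|\le C\int_0^tD(s)\,ds,\tag{S6}$$

where

$$A_{vw}(t)=B^2\int_0^1\mathbb E[\mathbf 1_{\mathcal E}\,g(x_1)g(-x_2)]\,d\lambda\ge0.$$

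For a compatible pair, restrict the expectation to the event that there is no unmarked attempt and that $\sigma$ allows both moves. This event has probability at least $c$, and on it the fields have bounded means and variances. Hence $A_{vw}\ge c$ on $(0,\tau]$.

Now $\delta K=0$, and every kernel is a signed sum of at most three compatible ones. Therefore $D(t)\le C\int_0^tD$, and Gronwall's inequality gives $D=0$ on $[0,\tau]$. Negative lags follow from $\gamma_{vw}(-t)=\gamma_{wv}(t)$.

*Part (a).* Let $\mathcal E$ also require that every unmarked attempt be rejected. Equations (S4) and (S6), and the lower bound on $A_{vw}$, are unchanged.

*Part (b).* The magnetizations and $C_{ij}(0)$ give the marginals. Let $\epsilon_v=\pm1$ be the direction of a flip. Correlating the increments of two spins gives, for $t>0$,

$$-C_{ij}''(t)=4\sum_{v\text{ at }i,\ w\text{ at }j}\epsilon_v\epsilon_wK_{vw}(t).$$

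We have $C_{ii}'(0^+)=-4F_v$. Equation (3) and $K_{vv}(0^+)=0$ give $C_{ii}''(0^+)=4\mu_vF_v$. These determine $\mu_v$, and then $a_v$.

The product $\epsilon_v\epsilon_w\delta\gamma_{vw}$ is the same for the four pairs in the sum, and at least one of them is compatible. Summing Eq. (S6) with signs again gives $D(t)\le C\int_0^tD$. ∎

## 4. Time averages without mixing

Assume (A1)–(A3) from now on. Call $\psi(\sigma,\eta)$ *$n$-local* if $|\psi|\le1$, it depends on at most $n$ sites and at most $n$ numbers $v_m\cdot\eta(t_m)$ with $t_m\ge0$, and it is 1-Lipschitz in each of these numbers. Write $\bar\psi(\sigma)=\mathbb E\psi(\sigma,\xi)$.

**Lemma 4.** *For $n$-local $\psi$, $L\ge1$ and $2\le p\le T$,*

$$\left\|\frac1T\int_0^T\psi(Z_t)\,dt-\nu[\bar\psi]\right\|_p\le Cn^2\left(L^{-\rho/2}+\sqrt{pT^{-\rho}}+L\sqrt{p/T}\right).\tag{S7}$$

*Proof.* We use a corrector, in the spirit of [19], built from the motion of the noise with the configuration frozen.

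*Step 1: removing a current.* Put

$$f=\psi-\bar\psi,\qquad f_L=\frac1L\int_0^Lf\circ U_s\,ds,\qquad u=\int_0^L(1-s/L)\,f\circ U_s\,ds.$$

Then $|u|\le L$, and the derivative of $u$ along the shift is $f_L-f$. Therefore

$$\int_0^Tf(Z_t)\,dt=\int_0^Tf_L(Z_t)\,dt+u(Z_0)-u(Z_T)+\sum_{\text{jumps}}[u(Z_t)-u(Z_{t-})].$$

A move changes $u$ only if it occurs at one of the $n$ sites, or at or next to the site of some $v_m$. There are at most $Cn$ such moves. Apply Lemma 2 with $j_v=(u\circ R_v-u)/2L$. The jump and boundary terms, divided by $T$, have $L^p$ norm at most $CL\sqrt{np/T}$.

*Step 2: removing the past moves.* By Eq. (S1) and (A1), at most $d+1$ sites contribute to $v\cdot\eta_t(s)-v\cdot\xi(t+s)$. At each site, the sum of the moves over any time interval has the form $\mathbf e_{j\beta}-\mathbf e_{j\alpha}$, which is a sum of at most $q$ allowed moves. Summation by parts and (A3) give the deterministic bound

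$$|v\cdot\eta_t(s)-v\cdot\xi(t+s)|\le C(1+s)^{-\kappa},\qquad s\ge0.$$

Consequently,

$$\left|\frac1T\int_0^Tf_L(Z_t)\,dt\right|\le CnL^{-\rho}+H(\xi),\qquad H(\xi)=\frac1T\int_0^T\max_\sigma|f_L(\sigma,\xi(t+\cdot))|\,dt.$$

The right side no longer involves the trajectory.

*Step 3: Gaussian concentration.* We use two facts about the Cameron–Martin norm $\|y\|$ [15]. Every continuous linear functional $\ell$ satisfies $|\ell(y)|\le\|y\|\,(\operatorname{Var}\ell(\xi))^{1/2}$. If a measurable $H$ satisfies $|H(\xi+y)-H(\xi)|\le\lambda\|y\|$ for all $y$, then $\|H-\mathbb EH\|_p\le C\lambda\sqrt p$ for all $p\ge2$.

Let $I$ be an interval of length at least 1, and let $|\epsilon(s)|\le1$. The variance of $|I|^{-1}\int_I\epsilon(s)\,v\cdot\xi(s)\,ds$ is at most $2|I|^{-1}\int_0^{|I|}|\gamma_{vv}|\le C|I|^{-\rho}$. Taking $\epsilon=\operatorname{sign}(v\cdot y)$ gives

$$\frac1{|I|}\int_I|v\cdot y(s)|\,ds\le C|I|^{-\rho/2}\|y\|.$$

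It follows that each $f_L(\sigma,\cdot)$ has Lipschitz constant at most $CnL^{-\rho/2}$. These functions are centered, and at most $q^n$ of them are distinct. The sub-Gaussian maximal inequality gives $\mathbb EH\le Cn^{3/2}L^{-\rho/2}$.

Likewise, $H$ has Lipschitz constant at most $CnT^{-\rho/2}$, so $\|H-\mathbb EH\|_p\le Cn\sqrt{pT^{-\rho}}$. Combining the three steps proves Eq. (S7). ∎

With $T=(\Delta^{-6}p)^{1/\rho}$ and $L=\Delta^{-2/\rho}$, the right side of Eq. (S7) is at most $Cn^2\Delta$.

Write $P_i(\alpha)\ge c$ for the conditional probability of $\sigma_i=\alpha$ under $P_{\rm s}$ given the other sites, and $P_i\chi$ for the corresponding conditional expectation of a function $\chi$. Let $K_{vw,k}(\sigma)=B^2\mathbb E\Psi$ for the true model started at $\sigma$, with marked times drawn as in stage $k$.

**Lemma 5.** *With probability at least $1-\delta/2$, the following hold simultaneously:*

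- **(G1)** *$|\nu[\chi-P_i\chi]|\le C\Delta$ for every $i$ and every function $\chi$ of at most $d+3$ sites with $|\chi|\le1$;*
- **(G2)** *$|\hat F_v-\nu[\bar W_v]|\le C\Delta$ for every $v$;*
- **(G3)** *$|\hat K_{vw,k}-\nu[K_{vw,k}]|\le C\Delta$ for every $v,w,k$.*

*Proof.* We first show that each of these quantities has $L^p$ norm $O(\Delta)$.

Let $v$ be a move at site $i$, and let $\chi$ be a bounded function of boundedly many other sites. The count of moves $v$ weighted by $\chi$, minus $\int_0^T\chi W_v(Z_t)\,dt$, is a martingale with bounded jumps and bounded jump rate. Its $L^p$ norm is at most $C\sqrt{pT}$. By Lemma 4, the weighted count divided by $T$ is within $O(\Delta)$ of $\nu[\chi\bar W_v]$ in $L^p$. Taking $\chi=1$ treats (G2).

For (G1) we pass from approximate detailed balance to conditional probabilities, as in [20]. Lemma 2 bounds the difference between the weighted counts of $v$ and $-v$. Hence $\nu[\chi(\bar W_v-\bar W_{-v})]=O(\Delta)$ in $L^p$. By Lemma 1,

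$$\bar W_v-\bar W_{-v}=\omega\left(\frac{\mathbf 1_{\sigma_i=\alpha}}{P_i(\alpha)}-\frac{\mathbf 1_{\sigma_i=\beta}}{P_i(\beta)}\right),\qquad\omega=\mu_vP_i(\alpha)G(b_v,a_v).$$

The function $\omega$ lies in $[c,C]$ and depends only on the neighbors of $i$, so it can be absorbed in $\chi$. Summing along paths of moves extends the bound to all pairs $\alpha,\beta$. Replace $\chi$ by $\chi P_i(\alpha)P_i(\beta)$ and sum over $\beta$. This gives

$$\nu[\chi(\mathbf 1_{\sigma_i=\alpha}-P_i(\alpha))]=O(\Delta)\quad\text{in }L^p.$$

Decomposing a general test function according to the value of $\sigma_i$ treats (G1).

For (G3), let $y(Z_s)$ be the conditional expectation of $Y_s$ given $\xi$ and the history up to $s$. For each fixed offset, the variables $Y_s-y(Z_s)$ at spacing $\tau+2$ are martingale differences bounded by $\Delta^{-2}$. Azuma's inequality, integrated over the offset, bounds their time average in $L^p$ by $C\Delta^{-2}\sqrt{p/T}\le C\Delta$.

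The numbers of moves in the two bins are bounded by independent Poisson variables of mean $B\Delta$. Replacing the indicator in $Y_s$ by the product of these numbers therefore changes $y$ by $O(\Delta)$, uniformly in $z$. The Mecke formula then gives

$$y(z)=B^2\,\mathbb E\psi_{\rm cone}(z)+O(\Delta),$$

where $\psi_{\rm cone}$ is the function $\psi$ of Lemma 3, evaluated at $\zeta_m=v_m\cdot\eta(t_m)$. For a cone of size $n$ it is $(d+1)n$-local. Apply Lemma 4 to each fixed cone, then use Minkowski's inequality and $\mathbb En^2\le C$. This treats (G3).

Finally, $\Pr(|X|>e\|X\|_p)\le e^{-p}$ for any random variable $X$. It suffices to check (G1) on indicators of local configurations. There are then at most $CN^{d+4}/\Delta$ quantities, and our choice of $p$ allows a union bound. ∎

## 5. Proof of Theorem 2

We work on the event of Lemma 5 and take $\Delta$ small. Applying (G1) twice shows that

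$$\nu[\chi]=\nu[P_iP_j\chi]+O(\Delta)\tag{S8}$$

for bounded functions $\chi$ of three sites. In particular, any prescribed states at one or two sites have $\nu$-probability at least $c$.

### A. Static parameters

Let $u=(u_0,u')$ be the error of the minimizer of Eq. (5), before thresholding. Put

$$X=\|u'\|_1,\qquad V=\nu[\mathbf 1_{\sigma_i\in\{\alpha,\beta\}}(u\cdot\phi)^2].$$

Changing $\sigma_j$ from 1 to $\alpha'$ changes $u\cdot\phi$ by $u_{j\alpha'}$. Expanding the square and applying Eq. (S8) to each term therefore gives $V\ge c\|u'\|_\infty^2-C\Delta\|u\|_1^2$. Also $|u_0|\le|u\cdot\phi|+X$, so $|u_0|\le C\sqrt V+X$. Together these give

$$\|u\|_1\le C\sqrt V+2X,\qquad\|u'\|_\infty\le C\sqrt V+C\sqrt\Delta\,X.\tag{S9}$$

At the true parameter, each coordinate of the gradient of the unpenalized loss is the $\nu$-average of a function of at most $d+2$ sites. This function is annihilated by $P_i$, because $P_i(\beta)/P_i(\alpha)=e^{b_v}$. By (G1), each coordinate is at most $C_0\Delta$ in magnitude. This defines $C_0$.

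On the constraint set $|\theta\cdot\phi|\le B_1$, so the loss exceeds its linear approximation by at least $cV$. The vector $\theta_v'$ has at most $dq$ nonzero entries. Comparing the objective at the minimizer and at the truth yields

$$cV\le C_0\Delta\|u\|_1+4C_0\Delta\,(2dq\|u'\|_\infty-X)+\Delta^2.$$

Insert Eq. (S9). For small $\Delta$ we obtain

$$cV+C_0\Delta X\le C\Delta\sqrt V+\Delta^2.$$

Thus $\sqrt V$ and $X$ are $O(\Delta)$, and $\|u\|_1\le C_1\Delta$. This defines $C_1$. Thresholding removes every false entry and leaves $\|\hat\theta_v-\theta_v\|_1\le C\Delta$.

### B. Activities and amplitudes

For $k=1$, the cone contains an unmarked attempt with probability $O(\Delta)$. For the pairs $(v,-v)$ and $(-v,v)$, the marked entry is $-a_v+O(\Delta)$. The computation in Eq. (S4) also holds conditionally on the sites other than $i$. By Lemma 3(ii), the function

$$K_{v,-v,1}+K_{-v,v,1}-\mu_v\bar W_v$$

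is therefore uniformly within $O(\Delta)$ of a function of $i$ and its neighbors that is annihilated by $P_i$.

Since $\hat F_v\ge c$, (G1)–(G3) give $|\hat\mu_v-\mu_v|\le C\Delta$. The derivative in Eq. (S5) is at most $-c$ on bounded sets, so (G2) gives $|\hat a_v-a_v|\le C\Delta$. We fix the constant in $r_0$ so that $r_0>|\hat a_v-a_v|+B\Delta$ for all $v$.

### C. The kernel

We show by induction on $k$ that $|\hat\gamma-\gamma|\le r$ and that the estimated graph is a subgraph of the true one. Both statements hold at the start, since $|\gamma|\le B_1$. At stage $k$, fix a compatible pair and put $x^*=\gamma_{vw}(k\Delta)$.

*The true value is admissible.* The true marked entry differs from $x^*$ by at most $B\Delta$. By construction, $\Sigma(x^*)$ minus the true covariance matrix is strictly diagonally dominant with positive diagonal. So $\Sigma(x^*)$ is positive definite, and $x^*\in I$.

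*The true value fits the data.* We transform $\nu[K_{vw,k}]$ into $\mathbb EQ(x^*)$ in three steps.

1. On the cone of the true graph, replace $\mu,b,M$ by $\hat\mu,\hat b,M(x^*)$, keeping the true noise.
2. Delete the attempts outside the cone of the estimated graph. They no longer affect the marked outcomes, so $\Psi$ is unchanged.
3. Replace the noise covariance by $\Sigma(x^*)$.

By Lemma 3(ii), steps 1 and 3 each change $\Psi$ by at most $C\big(n\Delta+\sum' r(|t_l-t_m|)\big)$. The untreated lags below $(k+1)\Delta$ contribute only $2B_1\Delta$ to $\int r$. Equation (S3) and (G3) give

$$|\mathbb EQ(x^*)-\hat K_{vw,k}|\le C\Delta\Big(1+\sum_{1\le l<k}r_l\Big).\tag{S10}$$

*No distant value fits the data.* Each realization of $Q$ is continuous, with slope $-B^2$ outside $I$. Inside $I$ only the marked entry varies, so Lemma 3(iii) gives the exact slope

$$-B^2\,\mathbb E[s_1s_2\,g(x_1)g(-x_2)]\in[-B^2,0].$$

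By Eqs. (S3) and (S8), with probability at least $c$ the cone has only its two marked attempts and $\sigma$ allows both moves. On this event the two fields have bounded means and variances, and the slope is at most $-c$. Therefore, for $-B_1\le x<x'\le B_1$,

$$c\,(x'-x)\le\mathbb EQ(x)-\mathbb EQ(x')\le B^2(x'-x).\tag{S11}$$

*Closing the induction.* Since $|x-x_I|\le|x-x^*|$, the simulated values are bounded by a constant. There are at most $CN^2/\Delta^2$ Monte Carlo averages in total. By Hoeffding's inequality, applied conditionally on the data and the earlier stages, all are accurate to within $\Delta$ except with probability $\delta/2$.

Equations (S10) and (S11) then place the selected grid point within $C\Delta(1+\sum_{1\le l<k}r_l)$ of $x^*$. Signed sums multiply this error by at most three. The constant does not depend on $C_2$, so we may choose $C_2\ge3B$ large enough that every error is at most $r_k/3$.

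Thresholding now returns zero whenever the true value is zero. On bin $k$, the final error is at most $2r_k/3+B\Delta\le r_k$. This completes the induction.

Solving Eq. (7) gives

$$r_k=C_2\Delta(1+C_2\Delta)^{k-1}\le C_2e^{C_2\tau}\Delta.$$

Taking $\Delta=\varepsilon/C$ with $C$ large makes all errors at most $\varepsilon$, and gives the duration in Eq. (4).

### D. Running time

The data contain $O(NT)$ moves in expectation. There are $O(N)$ convex programs, each in $O(N)$ variables, and $O(N^2p/\Delta^4)$ simulations. Each simulation costs a polynomial in the size of its cone, whose moments are bounded. The endpoints of $I$ are the roots of the quadratic polynomial $\det\Sigma(x)$. The expected cost is thus polynomial in $N$ and $T$, with exponents independent of $d$. ∎

## 6. Proof of Theorem 3

Take $N$ independent spins with $\mu_v=1$. Draw their fields $b=h_i(2)$ independently and uniformly from $\{0,3\varepsilon\}$. We first show, for a suitable kernel, that the relative entropy $\mathcal D$ between the two possible trajectory laws of one spin satisfies

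$$\mathcal D\le C\varepsilon^2T^\rho.$$

For $\kappa>1$, take $\gamma=0$. The spin is a two-state Markov chain with rates $g(\pm b)$, and $\mathcal D\le C\varepsilon^2(1+T)$.

For $\kappa<1$, take

$$\gamma_{vv}(t)=(1+|t|)^{-\kappa}=c_\kappa\int_0^\infty e^{-\lambda|t|}\lambda^{\kappa-1}e^{-\lambda}\,d\lambda,$$

where $c_\kappa$ is a normalizing constant. This kernel satisfies (A3). The rates $\lambda\in[1/T,2/T]$ carry weight at least $cT^{-\kappa}$. For each of them, the spectral density of $e^{-\lambda|t|}$ is at least a quarter of that of $e^{-|t|/T}$. Hence $v\cdot\xi$ is the sum of an Ornstein–Uhlenbeck process with covariance $s^2e^{-|t|/T}$, where $s^2=cT^{-\kappa}$, and an independent Gaussian process.

By Girsanov's formula, shifting this Ornstein–Uhlenbeck process by $3\varepsilon$ on $[0,T]$ costs relative entropy $\frac34(3\varepsilon)^2/s^2$. The trajectory depends on $b$ only through its initial state and the process $b+v\cdot\xi$ on $[0,T]$. The data processing inequality gives $\mathcal D\le C\varepsilon^2T^\kappa$.

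The Bretagnolle–Huber inequality [21] states that any test between two equally likely laws at relative entropy $\mathcal D$ errs with probability at least $e^{-\mathcal D}/4$. The posterior factorizes over spins, so all $N$ fields are identified with probability at most $(1-e^{-\mathcal D}/4)^N$. Estimating the fields to within $\varepsilon$ identifies them. Success with probability $1/2$ therefore requires $\mathcal D\ge\log(N/3)$, which proves the theorem. ∎
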